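# The Convergence Margin of Continuous Modular Semantics with Sum or Product Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative evaluation of a weighted bipolar argumentation graph converges if a Lipschitz bound $\lambda$ for its update function is below $1$, and it can fail at $\lambda=1$. Potyka proposed avoiding divergence by replacing the iteration with a differential equation. We determine how far this moves the threshold for modular semantics with sum or product aggregation. For strongly connected graphs with at most $n$ arguments and indegree at most a fixed $D\ge2$, the threshold is $1+\Theta(D^{-n/2})$. Below it, every such model converges, whatever the arrangement of attacks and supports. The matching divergence examples use DF-QuAD with a conservativeness that depends on $n$ and $D$. For arbitrary graphs, the threshold is $1+\Theta(D^{-n})$, and the matching examples use a purpose-built non-decreasing influence function. Without an indegree bound, the thresholds are $1+n^{-n/2+o(n)}$ and $1+n^{-n+o(n)}$.

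## 1 Introduction

Weighted bipolar argumentation evaluates an argument by starting from an initial weight and correcting it according to the strength of its attackers and supporters. Many semantics of this kind are *modular*: they combine an aggregation function with an influence function [9]. In cyclic graphs, the correction must be repeated, and the strength values need not settle.

Potyka [14] proved that they settle if $\lambda<1$, where $\lambda$ is the largest product of the Lipschitz constants of the two functions at any argument. He observed that enforcing this condition limits how far a semantics can move the initial weights. As an alternative, he proposed *continuizing* the semantics, and gave examples in which this removes oscillations. He left open whether, and under which conditions, continuized models converge in general cyclic graphs.

We ask how much the condition $\lambda<1$ can be relaxed after continuization, and call this amount the *margin*. For sum and product aggregation, at most $n$ arguments, indegree at most $D\ge2$ and $n\ge 2D+61$, we prove the following bounds.

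| Graphs | Every model converges if | Some model diverges with |
|---|---|---|
| Strongly connected | $\lambda\le1+10^{-4}D^{-n/2}$ | $\lambda<1+D^{D+1}D^{-n/2}$ |
| Arbitrary | $\lambda\le1+10^{-4}D^{-n}$ | $\lambda<1+D^{D+2}D^{-n}$ |

So the margin is positive, but exponentially small, and for fixed $D$ the bounds agree up to a constant factor. The divergence examples in the first row use DF-QuAD with the conservativeness parameter from [14]. For instance, its continuization can diverge on $101$ arguments of indegree at most two with $\lambda<1+2^{-48}$. The examples in the second row use sum aggregation and an influence function designed for the purpose.

The exponent $n/2$ has a combinatorial explanation. Let two tokens walk backwards along the edges of the graph. Using ideas of Smith, Li and Muldowney [8, 10, 17], we show that the model converges if the tokens meet fast enough to compensate for $\lambda>1$. We then find the slowest possible meeting rate. Intuitively, keeping two tokens apart takes two separate regions, and one of them contains at most half of the arguments. Our divergence examples show that two such regions suffice to sustain an oscillation.

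## 2 BAGs and Continuous Modular Semantics

We use the setting of [14]. For vectors, $\|\cdot\|$ is the maximum norm, and for matrices it is the largest absolute row sum. We write $a_+=\max\{0,a\}$ and $[a]=\min\{1,a_+\}$.

**Definition 2.1 (BAG).** A *BAG* consists of arguments $1,\dots,n$, initial weights $w\in[0,1]^n$ and a matrix $g\in\{-1,0,1\}^{n\times n}$. Argument $j$ attacks $i$ if $g_{ij}=-1$ and supports $i$ if $g_{ij}=1$. In both cases, $j$ is a *parent* of $i$. The *indegree* of $i$ is $\deg(i)=\sum_j|g_{ij}|$.

As in [14], self-loops are allowed. Throughout, a *semantics* consists of one of the aggregation functions

$$\text{Sum: }\ \alpha_i(s)=\sum_j g_{ij}s_j,\qquad \text{Product: }\ \alpha_i(s)=\prod_{j:\,g_{ij}=-1}(1-s_j)-\prod_{j:\,g_{ij}=1}(1-s_j),$$

and of a Lipschitz-continuous influence function $\iota_w$ for every weight $w$. It takes values in $[0,1]$ and satisfies $\iota_w(0)=w$. We denote its least Lipschitz constant by $\lambda^\iota_w$.

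The *update function* $f$ has components $f_i(s)=\iota_{w_i}(\alpha_i(s))$. The discrete model iterates $f$ from $w$. The *continuized model* is the unique solution of

$$\dot\sigma=F(\sigma),\qquad \sigma(0)=w,\qquad\text{where } F(s)=f(s)-s.$$

It *diverges* if $\lim_{t\to\infty}\sigma(t)$ does not exist. If the limit exists, it is a fixed point of $f$. If $f$ maps a box containing $w$ into itself, then $F$ never points out of the box, so $\sigma$ stays in it. In particular, $\sigma$ stays in $[0,1]^n$.

The contraction condition of [14] is $\lambda<1$, where

$$\lambda=\max_i\ \deg(i)\cdot\lambda^\iota_{w_i}.$$

**Example 2.2.** For $\kappa\ge1$, the semantics DFQ($\kappa$) combines Product with

$$\iota_w(a)=w-\frac w\kappa(-a)_++\frac{1-w}\kappa a_+ .$$

Here $\kappa$ is the *conservativeness*, $\lambda_w^\iota=\max\{w,1-w\}/\kappa$, and DFQ(1) is DF-QuAD [16]. Under DFQ(1), a self-attacking argument of weight $1$ has $\lambda=1$, and its discrete strength alternates between $1$ and $0$. Hence $\lambda<1$ cannot be relaxed for discrete models, even with a single argument.

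**Definition 2.3 (Margin).** The margin $\operatorname{mar}(n,D)$ is the infimum of $\lambda-1$ over all semantics and all BAGs with at most $n$ arguments and indegree at most $D$ for which the continuized model diverges. Restricting to strongly connected BAGs gives $\operatorname{mar}_{\rm sc}(n,D)$.

## 3 Convergence Beyond Contraction

Both aggregation functions have partial derivatives bounded in absolute value by $|g_{ij}|$. With $M_{ij}=\lambda^\iota_{w_i}|g_{ij}|$, we therefore have

$$|f_i(s)-f_i(s')|\le\sum_jM_{ij}|s_j-s'_j|. \tag{1}$$

For $n\ge2$ and a non-negative $n\times n$ matrix $M$, define the *pair operator* $T_M$ on matrices $Z$ with zero diagonal by

$$(T_MZ)_{ij}=\tfrac12(MZ+ZM^\top)_{ij}\quad(i\ne j),\qquad (T_MZ)_{ii}=0.$$

Let $\theta(M)$ be its spectral radius.

To interpret it, let $P_{ij}=|g_{ij}|/\deg(i)$, with zero rows for arguments without parents. Place tokens on two different arguments and repeatedly move a random token to a random parent. Then $T_P$ describes this process until the tokens meet, and $1-\theta(P)$ is their asymptotic meeting rate in a strongly connected BAG. Since $M\le\lambda P$ entrywise,

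$$\theta(M)\le\lambda\,\theta(P). \tag{2}$$

If $\theta(M)<1$, the dynamics shrinks areas, although it may stretch distances. For continuously differentiable systems, this is known to force convergence [8, 17]. Since DF-QuAD is not differentiable, we include a proof for our setting. Write $u\wedge v=uv^\top-vu^\top$.

**Lemma 3.1.** *If $\theta(M)<1$, there is a constant $C$ such that*

$$\Big|\oint_\gamma h\,ds_i\Big|\le C\int\|F(\gamma(r))\wedge\gamma'(r)\|\,dr$$

*for every closed piecewise $C^1$ curve $\gamma$ in $[0,1]^n$, every $1$-Lipschitz function $h$ on $[0,1]^n$ and every $i$.*

*Proof.* Suppose first that $f$ and $h$ are smooth on $\mathbb R^n$, with $|\partial_jf_i|\le M_{ij}$ and $|\partial_jh|\le1$. Let $\varphi_t$ be the flow of $F$ and $\Phi_t(s)$ its Jacobian.

For vectors $u,v$, the matrix $Z(t)=\Phi_t(s)u\wedge\Phi_t(s)v$ has zero diagonal. It satisfies $\dot Z=JZ+ZJ^\top-2Z$, where $J$ is the Jacobian of $f$ at $\varphi_t(s)$. Picard iteration for $e^{2t}Z$ gives $|Z(t)|\le e^{2t(T_M-I)}|Z(0)|$ entrywise. Hence

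$$\|Z(t)\|\le C_0e^{-ct}\|Z(0)\|, \tag{3}$$

where $C_0,c>0$ depend only on $M$.

For a family $H(a,\cdot)$ of closed curves, Stokes' theorem shows that the integrals of $h\,ds_i$ over the first and last curve differ by at most $\iint\|\partial_aH\wedge\partial_rH\|$. We apply this twice.

- Take $H(a,r)=\varphi_a(\gamma(r))$ for $0\le a\le t$. Since $\partial_aH=\Phi_a(\gamma)F(\gamma)$, (3) shows that the integrals over $\gamma$ and $\varphi_t\circ\gamma$ differ by at most $(C_0/c)\int\|F(\gamma)\wedge\gamma'\|$.
- Take $H(a,r)=\varphi_t(a\gamma(r))$ for $0\le a\le1$. The first curve is constant, so (3) shows that the integral over $\varphi_t\circ\gamma$ tends to $0$ as $t\to\infty$.

This proves the smooth case with $C=C_0/c$. In general, extend $f$ and $h$ to $\mathbb R^n$ by clipping each input coordinate to $[0,1]$, and mollify. By (1), the smooth approximations satisfy the required derivative bounds. They converge uniformly, so the inequality passes to the limit. ∎

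**Proposition 3.2 (Pair Criterion).** *If $\theta(M)<1$, the continuized model converges.*

*Proof.* Along the trajectory, $F(\sigma)\wedge\dot\sigma=0$. So pieces of the trajectory contribute nothing to the right-hand side of Lemma 3.1.

Close $\sigma([0,t])$ with a line segment and apply the lemma to a fixed positive multiple of $F_i$. The segment contributes a bounded amount to both sides, so $\int_0^t\dot\sigma_i^2$ is bounded independently of $t$. As $\dot\sigma$ is Lipschitz-continuous, $\dot\sigma\to0$. Hence $F$ vanishes on the compact set $E$ of limit points of $\sigma$.

Let $d(t)=\operatorname{dist}(\sigma(t),E)$, so that $d(t)\to0$. We may assume $d(t)>0$ for all $t$, since otherwise $\sigma$ reaches a fixed point. We claim that there is a constant $C'$ such that, for $t_0<t_1$,

$$d(t_0)\le2r,\quad d(t_1)=r,\quad d\ge r\text{ on }[t_0,t_1]\quad\Longrightarrow\quad\|\sigma(t_1)-\sigma(t_0)\|\le C'r. \tag{4}$$

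Let $p_0,p_1\in E$ be nearest to $\sigma(t_0),\sigma(t_1)$. Choose $t_3>t_2>t_1$ such that $d\le r/2$ from $t_2$ on, $\|\sigma(t_2)-p_1\|\le r$ and $\|\sigma(t_3)-p_0\|\le r$. Join $\sigma([t_0,t_1])$ and $\sigma([t_2,t_3])$ into a closed curve, using segments from $\sigma(t_1)$ to $\sigma(t_2)$ and from $\sigma(t_3)$ to $\sigma(t_0)$. The segments have length $O(r)$, and $F=O(r)$ on them.

The function $h(s)=\min\{r/2,(\operatorname{dist}(s,E)-r/2)_+\}$ equals $r/2$ on the first piece of the trajectory and $0$ on the second. Lemma 3.1 gives $\frac r2|\sigma_i(t_1)-\sigma_i(t_0)|=O(r^2)$, which proves (4).

For $2^{-k}<d(t)$, let $\tau_k(t)$ be the first time after $t$ at which $d=2^{-k}$. Summing (4) shows that $\sigma(\tau_k(t))$ converges, as $k\to\infty$, to a point within $2C'd(t)$ of $\sigma(t)$. Since $d$ has a positive minimum on $[0,t]$, we have $\tau_k(t)=\tau_k(0)$ for large $k$. So this point does not depend on $t$, and $\sigma(t)$ converges to it. ∎

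**Example 3.3.** In [14], two self-attacking arguments with weights $0.9$ and $0.1$ support each other. DFQ(1) has $\lambda=1.8$ on this BAG and oscillates, whereas its continuization converges numerically. Here $\theta(M)=(M_{11}+M_{22})/2=0.9$, so the criterion proves the observed convergence.

For a directed cycle of length $n\ge3$, the positive eigenvector $Z_{ij}=\sin(\pi((j-i)\bmod n)/n)$ gives $\theta(P)=\cos(\pi/n)$. We obtain convergence for $\lambda<\sec(\pi/n)$, which is the classical secant bound [4].

### 3.1 The Slowest Meeting Rate

We now bound $\theta(P)$ for all strongly connected BAGs. Tokens can be slow to meet because the graph has a bottleneck, or because they spread over many arguments. The proof shows that these two effects compete for the same arguments. This is why no polynomial factor in $n$ is lost.

**Proposition 3.4 (Meeting Rate).** *Every strongly connected BAG with $n\ge2$ arguments and indegree at most $D$, where $D\ge2$, satisfies*

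$$1-\theta(P)\ge D^{-n/2}/8000.$$

*Proof.* Let $\pi$ be the stationary distribution of $P$, and let $\chi=\sum_i\pi_i^2$. For a set $U$ of arguments and a vector $u$, put

$$Q(U)=\sum_{i\in U,\,j\notin U}\pi_iP_{ij},\qquad \mathcal E(u)=\sum_i\pi_iu_i(u-Pu)_i=\frac12\sum_{i,j}\pi_iP_{ij}(u_i-u_j)^2.$$

Stationarity gives $Q(U)=Q(U^c)=\mathcal E(1_U)$. Variances of vectors refer to $\pi$.

*Cuts.* Let $U$ be non-empty and proper. Write $a=\min\{|U|,|U^c|\}=n/2-b$ and $R=D^aQ(U)$.

If $P_{ij}>0$, then $\pi_j\ge\pi_iP_{ij}\ge\pi_i/D$. So if a shortest walk from $i$ to the other side of the cut has $l$ steps, then $\pi_i\le D^lQ(U)$. Order each side by this distance. Its $l$-th argument $i$ has distance at most $l$. For $l\le a$, it follows that

$$\pi_i\le2^{l-a}R\qquad\text{and}\qquad\pi_i=(\pi_i^2\cdot\pi_i)^{1/3}\le(2^{l-a}\chi R)^{1/3}.$$

By the first inequality, a side with $a$ arguments has mass at most $2R$. Thus $\operatorname{Var}(1_U)\le\min\{1/4,2R\}$.

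By the second inequality, the first $a$ arguments of each side have mass at most $5(\chi R)^{1/3}$. The remaining $2b$ arguments have mass at most $\sqrt{2b\chi}$ by Cauchy–Schwarz. Therefore

$$1\le10(\chi R)^{1/3}+\sqrt{2b\chi}.$$

If the first term is at least $4/5$, then $\chi R\ge1/2000$. Otherwise, $50b\chi\ge1$. In both cases,

$$\operatorname{Var}(1_U)\le500(1+b)\chi R\le500(1+b)2^{-b}\chi D^{n/2}\,Q(U). \tag{5}$$

*Vectors.* Sorting the entries of $u$ gives $u=\text{const}+\sum_{k=1}^{n-1}\delta_k1_{U_k}$, where $\delta_k\ge0$, the sets are nested and $|U_k|=k$. For fixed $i,j$, the non-zero differences $1_{U_k}(i)-1_{U_k}(j)$ all have the same sign. Hence $\mathcal E(u)\ge\sum_k\delta_k^2Q(U_k)$.

Let $c_k$ be the coefficient of $Q(U_k)$ in (5), and let $b_k=|k-n/2|$. Since $\sum_k(1+b_k)2^{-b_k}\le8$, the triangle and Cauchy–Schwarz inequalities yield

$$\operatorname{Var}(u)\le\Big(\sum_k\delta_k\sqrt{c_kQ(U_k)}\Big)^2\le\Big(\sum_kc_k\Big)\mathcal E(u)\le4000\,\chi D^{n/2}\,\mathcal E(u). \tag{6}$$

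*Pairs.* By Perron–Frobenius, $T_P$ has a non-negative eigenvector $Z$ for the eigenvalue $\theta=\theta(P)$. Regard $Z$ as a random variable under $\pi\otimes\pi$. It vanishes on the diagonal, which has mass $\chi$. Thus $(\mathbb EZ)^2\le(1-\chi)\mathbb EZ^2$, that is, $\operatorname{Var}(Z)\ge\chi\,\mathbb EZ^2$.

Under a product measure, the variance is at most the sum of the expected coordinatewise variances (the Efron–Stein inequality [7]). Applying (6) to the columns and rows of $Z$ gives

$$\chi\,\mathbb EZ^2\le4000\,\chi D^{n/2}\Big(\sum_j\pi_j\mathcal E(Z_{\cdot j})+\sum_i\pi_i\mathcal E(Z_{i\cdot})\Big).$$

The bracket equals $\sum_{i\ne j}\pi_i\pi_jZ_{ij}(2Z-PZ-ZP^\top)_{ij}=2(1-\theta)\mathbb EZ^2$, and the claim follows. ∎

**Proposition 3.5 (Convergence Guarantees).** *Consider a semantics with Sum or Product aggregation and a BAG with at most $n$ arguments and indegree at most $D$, where $D\ge2$. The continuized model converges if*

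1. *the BAG is strongly connected and $\lambda\le1+10^{-4}D^{-n/2}$, or*
2. *$\lambda\le1+10^{-4}D^{-n}$.*

*Proof.* 1. With one argument, $\sigma$ is a bounded solution of a scalar autonomous equation, so it is monotone and converges. Otherwise, (2) and Proposition 3.4 give $\theta(M)<1$, and Proposition 3.2 applies.

2. Let $V_0$ be the union of the strongly connected components that have no parents outside themselves. These components evolve independently and converge by Item 1.

Let $V_1$ contain the other arguments. Let $l(i)\le n-1$ be the least number of parent steps from $i$ to $V_0$, and put $\omega_i=1-D^{-l(i)}$. Then $\omega$ vanishes on $V_0$. For $i\in V_1$, a step decreases $l$ with probability at least $1/D$, so

$$(P\omega)_i\le1-\tfrac1DD^{1-l(i)}-\big(1-\tfrac1D\big)D^{1-n}\le\omega_i-D^{-n}\le(1-D^{-n})\omega_i.$$

By (1), for fixed strengths on $V_0$, the update on $V_1$ is a contraction in the norm $\max_{i\in V_1}|s_i|/\omega_i$, with constant $\beta=\lambda(1-D^{-n})<1$. Take its fixed point for the limiting strengths on $V_0$, and let $e(t)$ be the distance from $\sigma(t)|_{V_1}$ to that point. Variation of constants gives

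$$e(t)\le \exp(-t)\,e(0)+\int_0^t\exp(r-t)\big(\beta e(r)+o(1)\big)\,dr,$$

where $o(1)$ refers to $r\to\infty$. Hence $\limsup e\le\beta\limsup e$. Since $e$ is bounded, $e(t)\to0$. ∎

## 4 Divergence Close to Contraction

Our examples use a subgraph whose arguments listen almost exclusively to one another.

**Definition 4.1 (Echo Chamber).** An *echo chamber* of depth $m$ with input argument $z$ consists of $D-1$ *core* arguments and further arguments $x_1,\dots,x_m$, all of weight $0$. Every core argument supports every argument of the chamber. In addition, $x_1$ supports every core argument, $x_{k+1}$ supports $x_k$ for $1\le k<m$, and $z$ supports $x_m$.

All arguments of a chamber have indegree $D$. We use the name of an argument also for its strength. The core arguments have the same weight and parents, so they share one strength, which we call $x_0$. We also put $x_{m+1}=z$. In our applications, the chamber obeys

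$$\dot x_k=-x_k+\mu\big((D-1)x_0+x_{k+1}\big)+r_k\qquad(0\le k\le m), \tag{7}$$

where $0<\mu<1$ and the residuals $r_k$ collect the nonlinear terms. Let

$$\varepsilon=D\mu-1,\qquad q=\frac{\mu^{m+1}}{1+\mu+\dots+\mu^m}.$$

The next lemma says that the chamber behaves like a single slow variable. It amplifies itself at rate $\varepsilon$ and adapts to its input at rate $q$.

**Lemma 4.2.** *There is a convex combination $X=\sum_{k=0}^mp_kx_k$, with coefficients depending only on $\mu$ and $m$, such that (7) implies*

$$\dot X=(\varepsilon-q)x_0+qz+\sum_kp_kr_k. \tag{8}$$

*Suppose also that $0\le\varepsilon\le q$, that $x_0,\dots,x_m$ start at $0$, that $x_0,\dots,x_{m+1}$ stay in $[0,B]$, and that all $r_k$ are $O(\eta)$ uniformly in time. Then, uniformly in time,*

$$|X-x_0|\le m\mu^{m+1}B+O(\eta),\qquad|\dot x_0|\le2\mu^{m+1}B+O(\eta).$$

*Proof.* Put $\delta_k=x_{k+1}-x_k$. Apart from the residuals, (7) reads

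$$\dot x_0=\varepsilon x_0+\mu\delta_0,\qquad\dot\delta_k=-\delta_k+\mu\delta_{k+1}\quad(k<m). \tag{9}$$

Define $a_{-1}=1$ and $a_k=\mu a_{k-1}-q$. Then $a_k\le\mu^{k+1}$, and the definition of $q$ gives $a_m=0$. Reading the recursion backwards shows $a_{-1}>a_0>\dots>a_m$. Hence

$$X=x_0+\sum_{k<m}a_k\delta_k$$

is a convex combination with $p_k=a_{k-1}-a_k$. By (9), its derivative apart from the residuals is

$$\varepsilon x_0+\sum_{k=0}^m(\mu a_{k-1}-a_k)\delta_k=\varepsilon x_0+q(z-x_0).$$

This proves (8). Under the additional assumptions, $|\delta_m|\le B$ and $\delta_k(0)=0$ for $k<m$. Backward induction in (9) gives $|\delta_k|\le\mu^{m-k}B+O(\eta)$. Both estimates follow, using $\varepsilon\le q\le\mu^{m+1}$ for the second. ∎

We will tune $\mu$ so that amplification and adaptation cancel nearly or exactly. For $m\ge30$, each of the equations

$$\text{(a) }\ \varepsilon=(1-\mu^2/4)\,q,\qquad\qquad\text{(b) }\ \varepsilon=q \tag{10}$$

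has a solution $\mu=(1+\varepsilon)/D$ with $0<\varepsilon<D^{-m}$. Indeed, the right-hand side is positive at $\varepsilon=0$. At $\varepsilon=D^{-m}$, it is at most $(1+D^{-m})^{m+1}D^{-m-1}<D^{-m}$. The intermediate value theorem gives the solutions, and they satisfy $\mu<0.51$.

### 4.1 Strongly Connected BAGs

We couple two chambers so that the first excites itself and the second, while the second inhibits the first. This is the mechanism of excitatory–inhibitory oscillators [20].

**Proposition 4.3 (Divergence of Continuous DF-QuAD).** *For all $D\ge2$ and $m\ge30$, there are a conservativeness $\kappa$ and a strongly connected BAG with $2m+2D+1$ arguments and indegree at most $D$ such that the continuized model of DFQ($\kappa$) diverges and $\lambda=D/\kappa<1+D^{-m}$.*

*Proof.* Choose $\mu$ according to (10a). Put $\kappa=1/\mu$ and $K=4/\mu^2>15$, so that $\varepsilon-q=-q/K$. Take two chambers $x$ and $y$ of depth $m$ and three further arguments $v,b,z$, connected as follows.

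- The input of $x$ is $z$. The input of $y$ is a core argument of $x$.
- $v$ is supported by a core argument of $y$ and attacked by a core argument of $x$.
- $b$ is attacked by $v$.
- $z$ is supported by $b$ and attacked by $v$.

Argument $b$ has weight $\eta\mu$, where $\eta>0$ will be chosen sufficiently small. All other weights are $0$. The BAG is strongly connected, has the stated size and indegree, and satisfies $\lambda=D\mu=1+\varepsilon$.

The definition of DFQ($\kappa$) gives

$$f_i(s)\le w_i+\mu\sum_{j:\,g_{ij}=1}s_j. \tag{11}$$

If $w$ and $s$ are $O(\eta)$, it also gives

$$f_i(s)=w_i+\mu\Big(\sum_jg_{ij}s_j\Big)_++O(\eta^2). \tag{12}$$

From now on, we measure strengths in units of $\eta$. Constants in $O(\cdot)$ may depend on $D$ and $m$, but not on $\eta$ or time.

*Step 1: the rescaled strengths are bounded.* For $\beta>0$, let

$$\bar x_0=K\beta,\qquad\bar x_{k+1}=\bar x_k-(K-1)\beta q\mu^{-k-1}\quad(0\le k\le m).$$

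This sequence decreases to $\bar x_{m+1}=\beta$. Because $\varepsilon K=(K-1)q$, it is an equilibrium of (9). Thus $\bar x_k=\mu((D-1)\bar x_0+\bar x_{k+1})$ for $0\le k\le m$.

Use these numbers as upper bounds, with $\beta=\mu^2$ for chamber $x$ and $\beta=K\mu^2=4$ for chamber $y$. Add the bounds $b\le\mu$, $z\le\mu^2$ and $v\le4K$. By (11), $f$ maps the resulting box into itself. So all rescaled strengths stay in $[0,4K]$.

*Step 2: reduction to the plane.* By (12), both chambers satisfy (7) with residuals $O(\eta)$. Moreover, $b=\mu+O(\eta)$ and

$$\dot v=-v+\mu(y_0-x_0)_++O(\eta),\qquad\dot z=-z+\mu(\mu-v)_++O(\eta). \tag{13}$$

Let $X,Y$ be the combinations from Lemma 4.2, and put $\xi=(X+qz,\,Y)$. Then $\xi(0)=0$. Equations (8) and (13) yield

$$\frac Kq\,\dot\xi=\big(-x_0+4(1-v/\mu)_+,\ \ -y_0+Kx_0\big)+O(\eta). \tag{14}$$

Let $\Delta=4K(m+1)\mu^{m+1}$. By Lemma 4.2, each of $|\xi_1-x_0|$, $|\xi_2-y_0|$, $|\dot x_0|$ and $|\dot y_0|$ is at most $\Delta+O(\eta)$.

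The difference $\rho=v/\mu-(y_0-x_0)_+$ starts at $0$. By (13), it satisfies $|\dot\rho+\rho|\le2\Delta+O(\eta)$ almost everywhere. Hence $|\rho|\le2\Delta+O(\eta)$.

Since $(1-a_+)_+=[1-a]$, we can rewrite (14) as

$$\frac Kq\,\dot\xi=\Psi(\xi)+e,\qquad\Psi(\xi)=\big(-\xi_1+4[1+\xi_1-\xi_2],\ \ -\xi_2+K\xi_1\big).$$

The errors satisfy $|e_1|\le17\Delta+O(\eta)$ and $|e_2|\le(K+1)\Delta+O(\eta)$. For small $\eta$, we thus have $\|e\|\le2K\Delta$ at all times.

*Step 3: the trajectory avoids the zero of $\Psi$.* The function $a\mapsto a-4[1-(K-1)a]$ has slope at least $1$. So $\Psi$ has the unique zero

$$\xi^*=\frac{(4,\,4K)}{4K-3},$$

and $\Psi(\xi)=O(\eta)$ implies $\xi=\xi^*+O(\eta)$. Define the norm

$$N(\zeta)=\sqrt{(K-1)\zeta_1^2+(\zeta_1-2\zeta_2)^2}.$$

It satisfies $\max\{|\zeta_1|,|\zeta_1-\zeta_2|\}\le N(\zeta)\le K\|\zeta\|$.

Let $\zeta=\xi-\xi^*$. Since $1+\xi_1^*-\xi_2^*=1/(4K-3)$, no clipping occurs in $\Psi$ when $N(\zeta)\le1/(4K)$. In this region,

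$$\Psi(\xi)=(3\zeta_1-4\zeta_2,\ K\zeta_1-\zeta_2).$$

In the coordinates $p=\zeta_1$ and $r=\zeta_1-2\zeta_2$, this field is $(p+2r,\ r-2(K-1)p)$. The derivative of $N^2=(K-1)p^2+r^2$ along it is $2N^2$. Consequently, whenever $N(\zeta)=1/(4K)$,

$$\frac Kq\,\frac{d}{dt}N(\zeta)\ge N(\zeta)-N(e)\ge\frac1{4K}-2K^2\Delta>0.$$

The last inequality holds because $8K^3\Delta=8192(m+1)\mu^{m-7}<1$ for $m\ge30$ and $\mu<0.51$. Initially, $N(\zeta)\ge\xi_1^*>1/K$. It follows that

$$N(\xi(t)-\xi^*)>\frac1{4K}\qquad\text{for all }t\ge0. \tag{15}$$

*Step 4: divergence.* Suppose that the model converges. All derivatives vanish at the limit, so (13) and (14) give $\Psi(x_0,y_0)=O(\eta)$ there. Hence $(x_0,y_0)=\xi^*+O(\eta)$, and the limit satisfies

$$N(\xi-\xi^*)\le K\Delta+O(\eta).$$

For small $\eta$, this is less than $1/(4K)$, contradicting (15). ∎

In [14], DFQ($\kappa$) is shown to converge when $\kappa>D$. By Proposition 3.5, continuization extends this guarantee to $\kappa\ge D$. Proposition 4.3 shows that, for $D\ge2$, it cannot be extended to all $\kappa\ge D-c$ for any $c>0$ independent of the number of arguments.

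### 4.2 Arbitrary BAGs

Without strong connectivity, one chamber can take up almost all arguments. We tune it to integrate its input, and supply an input that converges while its integral does not.

**Proposition 4.4 (Divergence with One Chamber).** *For all $D\ge2$ and $m\ge30$, there are a semantics with Sum aggregation and non-decreasing functions $\iota_w$, and a BAG with $m+D+2$ arguments and indegree at most $D$, such that the continuized model diverges and $\lambda<1+D^{-m}$.*

*Proof.* For small $\nu\ge0$, let

$$u_\nu(t)=1-(t+9)^{-1/2}\big(1-\nu\sin\ln(t+9)\big).$$

Uniformly in $t\ge0$,

$$\dot u_\nu=(t+9)^{-3/2}\big(\tfrac12+O(\nu)\big),\qquad\ddot u_\nu=-(t+9)^{-5/2}\big(\tfrac34+O(\nu)\big).$$

So $u_\nu$ increases to $1$, and $-\dot u_\nu<\ddot u_\nu<0$.

For the weight $w=u_\nu(0)$, define $\iota_w$ on $[w,1)$ by $\iota_w(u_\nu(t))=u_\nu(t)+\dot u_\nu(t)$. Its slope is $1+\ddot u_\nu/\dot u_\nu\in(0,1)$. Extend it by $w$ on $(-\infty,0]$, linearly on $[0,w]$, and by $1$ on $[1,\infty)$. The result is non-decreasing and $1$-Lipschitz. An argument of weight $w$ that supports itself and has no other parent then has strength $u_\nu(t)$.

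Take two such arguments, $u_0$ and $u_\nu$, for a fixed small $\nu>0$. Their weights differ from each other and from $0$ and $1/2$. Add an argument $z$ of weight $1/2$ that is supported by $u_\nu$ and attacked by $u_0$. Make it the input of a chamber of depth $m$. Choose $\mu$ according to (10b), and let

$$\iota_{1/2}(a)=\big[\tfrac12+\tfrac a2\big],\qquad\iota_0(a)=\big[\tfrac12+\mu\big(a-\tfrac D2\big)\big].$$

Note that $\iota_0(0)=[-\varepsilon/2]=0$. For unused weights, let $\iota_w(a)=[w+a]$. Then $\lambda=D\mu<1+D^{-m}$.

Now subtract $1/2$ from the strengths of $z$ and the chamber. We have $\dot z=-z+(u_\nu-u_0)/2$, and hence

$$\int_0^tz=\frac\nu5\sqrt{t+9}\,\big(\sin\ln(t+9)-2\cos\ln(t+9)\big)+O(1).$$

This integral is unbounded above and below. The chamber satisfies (7), where the residuals come only from clipping to $[-\frac12,\frac12]$. Since $\varepsilon=q$, (8) becomes $\dot X=qz+\sum_kp_kr_k$.

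Suppose that $x_0$ converges to a non-negative value. Then eventually $\mu((D-1)x_0+x_{k+1})>-\frac12$ for all $k$, so all $r_k\le0$. From then on $\dot X\le qz$, which makes $X$ unbounded below. A negative limit symmetrically makes $X$ unbounded above. Both cases contradict $|X|\le\frac12$. ∎

We can now combine the convergence and divergence results.

**Corollary 4.5 (Margin of Continuization).** *For Sum and Product aggregation, $D\ge2$ and $n\ge2D+61$,*

$$10^{-4}D^{-n/2}\le\operatorname{mar}_{\rm sc}(n,D)\le D^{D+1}D^{-n/2},$$

$$10^{-4}D^{-n}\le\operatorname{mar}(n,D)\le D^{D+2}D^{-n}.$$

*Without a restriction on the indegree, $\operatorname{mar}_{\rm sc}(n,n)=n^{-n/2+o(n)}$ and $\operatorname{mar}(n,n)=n^{-n+o(n)}$.*

*Proof.* Proposition 3.5 gives the lower bounds for all $n$ and $D\ge2$, including $D=n$. For the upper bounds, take $m=\lfloor(n-2D-1)/2\rfloor\ge n/2-D-1$ in Proposition 4.3 and $m=n-D-2$ in Proposition 4.4. For unrestricted indegree, use these examples with $D=\lceil n/\ln n\rceil$. ∎

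## 5 Related Work

Mossakowski and Neuhaus introduced modular semantics and proved convergence and divergence results for discrete models [9]. Potyka introduced continuous models [13], and later the contraction condition and the general continuization studied here [14]. Potyka and Booth examined the balance between open-mindedness and conservativeness [15]. For their ratio-sensitive semantics, Alfano et al. refined the contraction condition to strongly connected components [2]. They also gave conditions for discrete convergence that use the arrangement of attacks and supports. Wang and Shen obtained convergence on all graphs by moving to bilateral semantics [19]. Our guarantees keep the update function, admit $\lambda>1$ and need neither monotonicity nor a condition on the signs of cycles.

The idea that area contraction excludes oscillation is due to Smith [17] and Muldowney [10], and was developed by Li and Muldowney [8]. Proposition 3.2 is a Lipschitz variant of their convergence theorem. Up to a shift and scaling, the pair operator bounds the second additive compound of the Jacobian entrywise. Related small-gain conditions appear under the name *2-contraction* [3, 11, 12]. Our contribution is the sharp worst-case meeting rate, together with examples showing that no other proof method can improve the order of the resulting margin for fixed $D$.

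Chains with many backward edges are standard extremal examples for directed random walks [1], and echo chambers follow this pattern. Passing from cuts to a variance inequality is a Cheeger-type argument; see [5] for directed graphs and [6] for related bounds. That a convergent input need not produce a convergent response is known from asymptotically autonomous systems [18].

## 6 Discussion and Future Work

For Sum and Product aggregation and fixed $D\ge2$, continuization improves the worst-case condition $\lambda<1$ by $\Theta(D^{-n/2})$ on strongly connected BAGs and by $\Theta(D^{-n})$ on arbitrary BAGs. Individual graphs can do much better, as Example 3.3 shows. The pair criterion can certify this with one spectral radius computation.

Our divergence examples are worst cases. They use self-supports, zero weights and a finely tuned slope, and the oscillation in Proposition 4.3 has small amplitude. They do not show that divergence is frequent in applications.

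Several questions remain open. The constants in Corollary 4.5 differ by a factor that grows with $D$. We do not know whether the order $D^{-n}$ for arbitrary BAGs is attained by DF-QuAD itself. Our convergence guarantees cover the quadratic energy model [13], but we have not proved that they are tight for it. Finally, for top aggregation, which considers only the strongest attacker and supporter, the relevant parents depend on the current strengths. Determining its margin would call for a controlled version of the pair walk.
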